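# The Complexity of Teaching Randomized Learners with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the teaching model of Balbach and Zeugmann, a learner remembers its last $\mu$ examples. Whenever its hypothesis is refuted, it draws a new one uniformly from the concepts consistent with them. The teacher sees each hypothesis and minimizes the expected teaching time. The present paper determines how hard this optimum is to compute when the concept class is given explicitly as a Boolean matrix.

If $\mu$ is part of the input (in unary), comparing the optimum with a rational threshold is EXPTIME-complete. For every sufficiently large fixed $\mu$, this takes deterministic time $N^{\Theta(\mu)}$ on inputs of length $N$, and the lower bound is unconditional. For infinite memory the problem is PSPACE-complete.

Furthermore, with $\mu$ in the input, approximating the optimum within a factor of $\mu^{1-\epsilon}$ is PSPACE-hard for every fixed $\epsilon\in(0,1)$. In contrast, the factor $\mu+1$ can be achieved in polynomial time with an NP oracle.

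*Key words:* Algorithmic teaching, Markov decision processes, lower bounds, interactive proofs

## 1. Introduction

A tutor who corrects a forgetful student has two concerns. The next example should expose the student's present mistake. But it also pushes an older example out of the student's mind, and so it affects which mistakes will come later. We ask how much planning this requires.

In the classical model of Goldman and Kearns [1] and Shinohara and Miyano [2], the teacher only has to find a smallest sample that singles out the target. Its size, the *teaching dimension* TD, is the optimum of a set cover problem. Balbach and Zeugmann [3] introduced a randomized learner for which memory, feedback, and the order of examples all matter. They expressed the optimal teaching time $E^+_\mu$ with feedback and memory size $\mu$ as the value of a Markov decision process, whose number of states is exponential in $\mu$. For infinite memory they gave a backward induction algorithm and proved $\mathrm{TD}/2\le E^+_\infty\le\mathrm{TD}$. From these bounds they inferred that $E^+_\infty$ inherits the logarithmic inapproximability of set cover.

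This leaves open whether the exponential state space can be avoided. It also leaves open whether some static parameter estimates $E^+_\mu$ as well as TD estimates $E^+_\infty$. We show the following for explicitly given concept classes.

1. Deciding whether $E^+_\mu\le F$ is EXPTIME-complete if $\mu$ is part of the input. For each sufficiently large fixed $\mu$ it requires deterministic time $N^{\Omega(\mu)}$. Thus, solving the whole Markov decision process is optimal up to a constant factor in the exponent (Theorem 5).
2. With $\mu$ in the input, approximating $E^+_\mu$ within $\mu^{1-\epsilon}$ is PSPACE-hard (Theorem 8). A simple parameter, computable with an NP oracle, achieves the factor $\mu+1$ (Proposition 1). No parameter computable in this way achieves a smaller exponent unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.
3. Deciding whether $E^+_\infty\le F$ is PSPACE-complete (Theorem 10).

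To our knowledge, no hardness beyond NP was known for these quantities. NP-hardness has been shown for teaching the memoryless learner without feedback [4] and for other sequential teaching problems [5, 6]. Finer bounds for other teaching models rest on the Exponential Time Hypothesis [7, 8].

Results of our type are known outside teaching. Planning in succinctly described Markov decision processes is EXPTIME-complete [9]. Condon, Feigenbaum, Lund, and Shor [10] showed that several stochastic problems are PSPACE-hard to approximate, and Papadimitriou, Pollner, Saberi, and Wajc [11] did so for online matching. Adachi, Iwata, and Kasai [12] and Berkholz [13] derived unconditional bounds for pebble games from the time hierarchy theorem, and we use that theorem in the same way.

Reductions to teaching face two obstacles, since we cannot design the transitions. First, the teacher can load the memory with any examples it likes, and can therefore start a simulated computation in the middle. We make the intended start slightly more profitable than any other, but not profitable enough to justify a restart. The computation itself is the game of Chandra, Kozen, and Stockmeyer [14].

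Second, the learner is the only source of randomness, and ignoring it for a round costs just that round. To obtain a large gap we need an interactive proof that remains sound when the prover chooses nearly all challenges and may delay the genuine ones. We build it from the polynomials of Shamir [15] and Shen [16] and from the technique of Lund, Fortnow, Karloff, and Nisan [17] of merging claims along a curve. A different robustness question, in which a constant fraction of the communication is corrupted, was studied by Bishop and Dodis [18].

Section 2 contains the model, the upper bounds, and a basic construction. Sections 3 and 4 treat exact and approximate teaching times for finite memory. Infinite memory is the subject of Section 5, and Section 6 lists open questions.

## 2. Preliminaries

Let $X$ be a finite domain, $\mathcal C\subseteq\wp(X)$ a concept class, and $c^*\in\mathcal C$ the target. All other concepts are called *wrong*. Examples are always labeled according to $c^*$, so we identify them with elements of $X$. An example *refutes* a concept that disagrees with $c^*$ on it. For $S\subseteq X$, let $\mathcal C(S)$ be the set of concepts that no element of $S$ refutes.

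### 2.1. The Teaching Model

We use the model of [3]. The learner starts with an empty memory and with a hypothesis *init* that every example refutes. In each round $1,2,\dots$ the teacher presents an example. The learner appends it to its memory and retains only the last $\mu$ examples, where $\mu\in\mathbb N^+\cup\{\infty\}$. We call the set $S$ of retained examples the *content* of that round. If the new example refutes the hypothesis, the learner draws a new one uniformly from $\mathcal C(S)$. Otherwise it keeps its hypothesis. In either case the hypothesis afterwards lies in $\mathcal C(S)$.

Teaching ends in the round $\tau$ in which $c^*$ is drawn. The teacher sees the learner's state, and $E^+_\mu=E^+_\mu(c^*,\mathcal C)$ is the least possible value of $\mathbb E[\tau]$. A teacher that always refutes needs at most $|\mathcal C|$ further rounds in expectation, from any state.

For finite $\mu$ this is a finite stochastic shortest path problem with positive costs and a proper policy. In such a problem, some deterministic stationary policy is optimal among all history-dependent ones. Moreover, the optimal value is given by a linear program of size polynomial in the numbers of states and actions [19, 20]. For $\mu=\infty$ the same holds with the content in place of the memory. We may therefore let teachers depend on the whole history.

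**Definition 1.** An instance of `TEACHING-TIME` consists of a class $\mathcal C$ given as a binary $|\mathcal C|\times|X|$ matrix, a target $c^*$, a number $\mu$ in unary, and a rational number $F$ in binary. The question is whether $E^+_\mu(c^*,\mathcal C)\le F$. In `TEACHING-TIME`$_\mu$ the memory size $\mu\in\mathbb N^+\cup\{\infty\}$ is fixed.

We write $N$ for the input length. To approximate $E$ *within a factor of* $\rho$ means to output a number in $[E,\rho E]$.

### 2.2. Upper Bounds

Let $s_\mu=\min\{|\mathcal C(S)| : |S|\le\mu\}$. This number is computable in polynomial time with an NP oracle.

**Proposition 1.** *Let $\mu$ be finite.*

1. *$E^+_\mu$ is computable in time $N^{O(\mu)}$.*
2. *$E^+_\mu$ is computable up to an additive error $2^{-b}$ in space polynomial in $N$, $\mu$, and $b$. The value $E^+_\infty$ is computable exactly in polynomial space.*
3. *$s_\mu\le E^+_\mu\le(\mu+1)s_\mu$.*

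*Proof.* There are at most $(|X|+1)^\mu(|\mathcal C|+1)$ states, so linear programming gives (1).

For (2), let $V_L$ be the least possible value of $\mathbb E[\min(\tau,L)]$. Depth-first recursion computes it in space polynomial in $N$ and $L$, since all denominators divide $(|\mathcal C|!)^L$. Under a teacher attaining $V_L$, the expected remaining truncated time is always at most $|\mathcal C|$. For $L=2j|\mathcal C|$, applying Markov's inequality $j$ times gives $\Pr[\tau>L]\le2^{-j}$. Hence
$$V_L\le E^+_\mu\le V_L+2^{-j}|\mathcal C|,$$
and we take $j=b+|\mathcal C|$. For infinite memory, some optimal teacher always refutes [3, Proposition 10]. The recursion over refuting examples has depth at most $|\mathcal C|$ and can be evaluated in the same way.

No round succeeds with probability above $1/s_\mu$, which gives the lower bound in (3). For the upper bound, let $S$ attain $s_\mu$. In each phase the teacher presents one refuting example and then all of $S$. Some draw of the phase falls into $\mathcal C(S)$, because the last one does. Every draw is uniform on a set containing $c^*$. So the first draw that falls into $\mathcal C(S)$ equals $c^*$ with probability at least $1/s_\mu$. □

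### 2.3. Constraining the Memory

Let $Y$ be partitioned into $\mu$ nonempty *cells*. A *configuration* is a set with exactly one element from each cell. A *pattern* is a set of one, two, or three elements from different cells. Given a set $\mathcal P$ of forbidden patterns, a configuration is *legal* if it includes none of them. Any conjunction of conditions on at most three cells each can be expressed in this way.

**Lemma 2.** *Let $\mathcal P$ be a set of patterns, $\mathcal H$ a list of subsets of $Y$ with repetitions allowed, and $W\in\mathbb N^+$. In time polynomial in $|Y|$, $|\mathcal H|$, and $W$, one can construct a class over a domain $X\supseteq Y$, with target $c^*=X$, having these properties.*

1. *Each entry $h$ of $\mathcal H$ has its own wrong concept, whose intersection with $Y$ is $h$.*
2. *If $S$ is a legal configuration, then $\mathcal C(S)$ consists of $c^*$ and the concepts of the entries $h\supseteq S$.*
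3. *If $|S|\le\mu$ and $S$ is not a legal configuration, then $|\mathcal C(S)|\ge W$.*

*Proof.* Extend $\mathcal H$ by $W+\mu$ copies of each of the following sets: for every cell, its complement in $Y$; and for every $P\in\mathcal P$, the union of $P$ with all cells disjoint from $P$. For each entry $h$ of the extended list, add a new instance $x_h$ to the domain. The concept of $h$ consists of $h$ and all new instances except $x_h$.

Let $|S|\le\mu$. If $S$ misses a cell, it refutes at most $\mu$ of the copies belonging to that cell. Otherwise $S$ is a configuration. It then refutes all copies belonging to cells, and it is consistent with the copies belonging to $P$ exactly if $P\subseteq S$. □

We call the entries of the original list $\mathcal H$, and their concepts, *light*. A round is a *hit* if its example refutes the hypothesis and its content is legal. All other rounds are *misses*. A miss ends teaching with probability at most $1/W$.

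## 3. Exact Teaching Times for Learners with Finite Memory

### 3.1. Queue Games

**Definition 2.** A *queue game of length $\mu$* consists of an alphabet $\Gamma$, a start word $u_1\cdots u_\mu$, and a table $\Delta\colon\Gamma\times\Gamma\times\{-1,0,1\}\to\wp(\Gamma)$. In position $v_1\cdots v_\mu$ the opponent names $b\in\{-1,0,1\}$. The player then chooses $a\in\Delta(v_1,v_\mu,b)$, and the position becomes $v_2\cdots v_\mu a$. The player *wins* if she has a strategy to continue forever.

We assume that one-tape Turing machines halt at their starting position with an empty tape. For running times at least linear, this costs only a constant factor. The next lemma is the simulation of time by alternating space from [14], arranged for a queue.

**Lemma 3.** *Fix a deterministic one-tape machine $M$. Let $\mu\ge3$, and let $w$ be an input of length $n\ge1$ on which $M$ halts within $(n+3)^{\mu-1}$ steps. One can construct a queue game of length $\mu$ that the player wins iff $M$ accepts $w$. This takes time polynomial in $n\mu$, with an exponent independent of $M$.*

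*Proof.* Let $D=n+3$. Run $M$ on a circular tape with $D^\mu$ positions, starting at position 1, with $w$ in positions $2,\dots,n+1$. The tape is too long for the computation to wrap around. Let halting configurations persist. Let $\chi(t,j)$ be the symbol at position $j$ at time $t$, together with the state if the head is there. A fixed function $\phi$ determines $\chi(t,j)$ from $\chi(t-1,j-1)$, $\chi(t-1,j)$, and $\chi(t-1,j+1)$.

An *assertion* $(t,j,\chi_{-1},\chi_0,\chi_1)$ says that $\chi(t,j+b)=\chi_b$ for all $b$. The first assertion has $t=D^\mu-1$ and $j=1$ and describes acceptance. In a move, the opponent names $b$, and the player names a triple that $\phi$ maps to $\chi_b$. This triple is then asserted for $(t-1,j+b)$. The player wins if the assertion reached at $t=0$ is true. She can keep a true assertion true, and the opponent can keep a false one false. So she wins iff $M$ accepts.

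We store an assertion in $\mu$ letters. Letter $i$ holds its index, the $i$th lowest base-$D$ digits of $t$ and $j$, and a control part. One move is simulated by $\mu$ queue moves. The first of them uses $b$ and the player's choice, and the others are forced whatever the opponent names. The control part is passed on from the last letter to the new one. It holds:

- the current triple and the two carries;
- the lowest digit of the new $j$;
- two flags, telling whether the digits of the new $t$ and the higher digits of the new $j$ have been zero so far.

When an assertion with $t=0$ is complete, the control part determines its truth. For $j\ge D$ the triple must be blank, and for $j<D$ it can be looked up in $w$. If the assertion is false, $\Delta$ is empty. If it is true, the player may append a special letter forever. The alphabet has size $O(\mu D^3)$. □

### 3.2. From Games to Teaching

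**Lemma 4.** *From a queue game of length $\mu\ge3$ one can compute $\mathcal C$, $c^*$, and $F$, in time polynomial in $\mu|\Gamma|$, such that $E^+_\mu\le F$ iff the player wins.*

*Proof.* We apply Lemma 2 with $K=100\mu$ and $W=K^4$.

Each element of $Y$ has a *stamp* in $\mathbb Z_{3\mu}$, a *letter* in $\Gamma$, a *copy* in $\Gamma$, and an *answer* in $\{-1,0,1\}$. There is one *ordinary* element for every such quadruple. In addition there are *special* elements $z_0,\dots,z_\mu$, where $z_i$ has stamp $i$, letter $u_i$, copy $u_1$, and answer 0. The letter $u_0$ is arbitrary. The cell of an element is its stamp modulo $\mu$.

The first condition for legality is:

**(L1)** Any two stamps have cyclic distance less than $\mu$.

The stamps of a configuration then form an interval $\sigma-\mu+1,\dots,\sigma$. We call the element with the first stamp the *front* and the one with the last stamp the *rear*. These are the only two elements whose stamps differ by $\mu-1$. Hence the remaining conditions can also be expressed by patterns.

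**(L2)** If a special element is present, then all elements with stamps in $\{0,\dots,\mu\}$ are special. If $z_0$ is present, then stamp $-1$ is absent.

**(L3)** If the rear is ordinary, then its copy equals the letter of the front, and its letter lies in $\Delta(f,a,b)$. Here $b$ is the answer of the rear, and $f$ and $a$ are the copy and the letter of the element with the preceding stamp.

The only legal configurations containing $z_1$ are
$$S_0=\{z_0,\dots,z_{\mu-1}\}\quad\text{and}\quad S_1=\{z_1,\dots,z_\mu\},$$
and the only one containing $z_0$ is $S_0$. Let $\boldsymbol s_0$ and $\boldsymbol s_1$ be the memories that list these sets in the order of their stamps.

Let $g_\sigma$ be the set of all elements with stamps $\sigma-\mu+1,\dots,\sigma$. Let $h_{\sigma,b}$ consist of $g_\sigma$ and all elements with stamp $\sigma+1$ and an answer other than $b$. As an exception, we delete $z_1$ from the three sets $h_{\mu-1,b}$. The list $\mathcal H$ contains each $g_\sigma$ exactly $K-6$ times and each $h_{\sigma,b}$ once.

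Let $S\notin\{S_0,S_1\}$ be legal, with a rear of stamp $\sigma$ and answer $b'$. The light sets containing $S$ are the copies of $g_\sigma$, the three sets $h_{\sigma,b}$, and the two sets $h_{\sigma-1,b}$ with $b\ne b'$. Taking the exception into account, we get
$$|\mathcal C(S)|=K,\qquad|\mathcal C(S_0)|=K-3,\qquad|\mathcal C(S_1)|=K-2 .$$
Note that $z_\mu$ refutes every wrong concept in $\mathcal C(S_0)$.

Define the *loss* of a round as $1-Kq$, where $q$ is its success probability given the history and the example. For a teacher with finite expected time, the values $q$ sum to 1 in expectation. Therefore
$$\mathbb E[\tau]=K+\mathbb E[\text{total loss}]. \tag{1}$$
The loss of a miss lies in $[1-K^{-3},1]$. We call a hit *special* if its content is $S_0$ or $S_1$. Its loss is then $-\beta_0$ or $-\beta_1$, respectively, where
$$\beta_0=\frac3{K-3},\qquad\beta_1=\frac2{K-2},\qquad\beta_0+\beta_1<0.02 .$$
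All other hits are *ordinary* and have loss 0.

The *opening* presents $z_0,\dots,z_\mu$ in rounds $1,\dots,\mu+1$. Its last round, if reached, is a hit with memory $\boldsymbol s_1$. Let $F$ be $K$ plus the expected loss of the opening. We compute $F$ in polynomial time by following the distribution of the hypothesis through these rounds.

Suppose that the player wins. After the opening, the teacher keeps a winning position in the memory, in the order of the stamps. Let $\sigma$ be the stamp of the rear. If the hypothesis is $h_{\sigma,b}$, the teacher takes $b$ as the opponent's move, and otherwise it takes $b=0$. It presents the ordinary element with stamp $\sigma+1$, a winning letter, the correct copy, and answer $b$. This refutes $h_{\sigma,b}$, $g_\sigma$, and all $h_{\sigma-1,b'}$. So all rounds after the opening are ordinary hits, and (1) gives $E^+_\mu\le F$.

For the converse, fix an optimal teacher $T$. Call a special hit *orderly* if its memory is $\boldsymbol s_0$ or $\boldsymbol s_1$. Call a round *bad* if it is a miss or a special hit that is not orderly. An *advance* removes the front and adds an element whose stamp follows that of the rear.

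*Claim 1. A hit that directly follows a hit is an advance or removes the rear.*

*Proof.* The hit replaces one element by a different one from the same cell. If the stamp changes, the interval of stamps shifts by one, and the claim follows. Suppose that the stamp stays the same and that the rear is not replaced. The new element is not $z_1$, since otherwise the old content would contain $z_2$ and an ordinary element of stamp 1. Hence every light set containing the old content also contains the new one. The hypothesis is then not refuted, a contradiction. □ (Claim 1)

*Claim 2. Given any history after which $T$ plays a bad round, the expected loss from that round on is at least $1/4$.*

*Proof.* Consider a run of consecutive hits. After an advance the rear is the youngest example, so the run can continue only by advances. By (L2), an advance yields a special hit only when it leads from $S_0$ to $S_1$.

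A hit that removes the rear of $S_0$ or $S_1$ keeps $z_1$, so it must lead from $S_1$ to $S_0$. Afterwards the front $z_0$ is the youngest example. Neither kind of hit is then possible, and the run ends.

It follows that a run contains at most two special hits. It also follows that if a special hit is directly followed by $\mu$ hits, then these are advances. They remove the examples in the order of their stamps, so the special hit was orderly.

If $j$ misses occur from the bad round on, the loss is therefore at least
$$j(1-K^{-3})-0.02(j+1)\ \ge\ 0.9j-0.02 .$$
Here we used that the two special hits of a run have different contents. The bad round or one of the next $\mu$ rounds is a miss, unless teaching ends earlier. Thus $j\ge1$ with probability at least $1-\mu/(K-3)>1/2$. □ (Claim 2)

A hit with memory $\boldsymbol s_0$ cannot directly follow a hit, since the previous content would contain $z_0$ and so would already be $S_0$. If a hit with memory $\boldsymbol s_1$ directly follows a hit, then the previous content contains $z_1$, and the previous memory is $\boldsymbol s_0$. Together with Claim 2 this yields the following, conditionally on any history.

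**(∗)** After an ordinary hit or a hit with memory $\boldsymbol s_1$, all rounds before the next bad one are ordinary hits. Hence the expected loss from a given round on is at least 0 unless that round is an orderly special hit. It is at least $-\beta_1$ unless that round is a hit with memory $\boldsymbol s_0$.

*Claim 3. Suppose that $T$ has presented $z_0,\dots,z_{j-1}$, where $0\le j\le\mu$, that the hypothesis is $h\ne c^*$, and that $T$ now presents an example other than $z_j$. Then its expected remaining loss exceeds that of the rest of the opening.*

*Proof.* If the next $i\le\mu$ rounds can only be misses, their expected loss is at least
$$i(1-K/W)(1-\mu/W)\ge i-K^{-2}.$$

*Case 1.* $h\in\mathcal C(S_0)$.

Then $j\ge1$, and the rest of the opening has loss exactly $\mu-j-\beta_1$. Under $T$, rounds $j+1,\dots,\mu$ are misses. Indeed, before round $\mu$ the memory is too short. A legal content in round $\mu$ contains $z_0$ and equals $S_0$, and then $h$ has not been refuted.

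Round $\mu+1$ is not an orderly special hit. The deviation excludes the memory $\boldsymbol s_1$, and with memory $\boldsymbol s_0$ the hypothesis $h$ would still be unrefuted. By (∗), the expected remaining loss of $T$ is at least $\mu-j-K^{-2}>\mu-j-\beta_1$.

*Case 2.* $h\notin\mathcal C(S_0)$.

Then $j<\mu$. In the opening, the probability of drawing a member of $\mathcal C(S_0)$ before round $\mu$ is at most $\mu K/W$. If this does not happen, round $\mu$ is a hit with loss $-\beta_0$. No round has loss above 1, and round $\mu+1$ has negative loss. So the rest of the opening has expected loss at most $\mu-1-j-\beta_0+K^{-2}$.

Under $T$, all rounds before round $\mu$ are misses, and the memory in round $\mu$ is not $\boldsymbol s_0$. By (∗), the expected remaining loss is at least $\mu-1-j-K^{-2}-\beta_1$. This is larger, because $\beta_0-\beta_1>1/K$. □ (Claim 3)

Now assume that $E^+_\mu\le F$. Split the histories according to the first deviation from the opening. By Claim 3, every deviation increases the expected loss. By (∗) and Claim 2, the expected loss after a completed opening is at least a quarter of the probability of a later bad round. So (1) implies that, with probability 1, the teacher $T$ follows the opening and then plays only ordinary hits. By Claim 1 these are all advances. By (L2) and induction, the elements they add are ordinary.

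This gives the player a strategy. If the rear has stamp $\sigma$ and the opponent names $b$, she asks what $T$ does when the learner has drawn $h_{\sigma,b}$. That draw has positive probability. The example of $T$ has stamp $\sigma+1$ and refutes $h_{\sigma,b}$, so its answer is $b$. By (L3), its letter is a permitted move and its copy is correct. She can thus continue forever. □

**Theorem 5.** *`TEACHING-TIME` is EXPTIME-complete under polynomial-time many-one reductions. Moreover, there is a constant $\delta>0$ such that, for every sufficiently large fixed $\mu$, no deterministic multitape Turing machine decides `TEACHING-TIME`$_\mu$ in time $O(N^{\delta\mu})$.*

*Proof.* Membership follows from Proposition 1. For hardness, apply Lemmas 3 and 4 with $\mu$ a suitable polynomial in $n$.

Now fix $\mu$ and let $k=\lfloor\mu/3\rfloor$. By the time hierarchy theorem [21], some language is decidable in time $O(n^k)$ but not in time $O(n^{k-1})$. A one-tape machine decides it in $O(n^{2k})$ steps, which is at most $(n+3)^{\mu-1}$ for large $n$. Lemmas 3 and 4 reduce it to `TEACHING-TIME`$_\mu$ in time $O(n^\kappa)$, where $\kappa$ is an absolute constant. With $\delta=1/(4\kappa)$, an algorithm as in the statement would decide the language in time $O(n^\kappa+n^{\mu/4})$. For large $\mu$ this is $O(n^{k-1})$, a contradiction. □

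## 4. Approximate Teaching Times for Learners with Finite Memory

By Proposition 1, approximation is possible in polynomial space. We show that it is PSPACE-hard even for factors almost as large as $\mu$.

### 4.1. A Proof System That Tolerates Forged Challenges

We use the following form of the arithmetization of quantified Boolean formulas.

**Lemma 6** (Shamir [15], Shen [16]). *From a closed quantified 3-CNF formula $\psi$ one can compute in polynomial time:*

- *a number $n\ge|\psi|$ and an arithmetic circuit of size at most $n$ for an integer polynomial $f_n$ in $n$ variables;*
- *for each $i\in\{0,\dots,n-1\}$, an index $j_i$ and a polynomial $\omega_i(y,a,b)\in\{ab,\ a+b-ab,\ (1-y)a+yb\}$.*

*They have the following property. Let $x^{i,e}$ be $x$ with coordinate $j_i$ set to $e$, and define*
$$f_i(x)=\omega_i\bigl(x_{j_i},f_{i+1}(x^{i,0}),f_{i+1}(x^{i,1})\bigr). \tag{2}$$
*Then every $f_i$ has total degree at most $n$, and $f_0$ is the constant 1 if $\psi$ is true and the constant 0 otherwise.*

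The three operators are the two quantifiers and Shen's linearization. Dummy variables and extra linearizations allow us to use a single parameter $n$.

Let $\mathbb F$ be a sufficiently large prime field, let $B,M\ge1$, and put $d=2BM$. Reserve distinct elements $v^e_{a,l}\in\mathbb F$ for $e\in\{0,1\}$, $1\le a\le B$, and $1\le l\le M$.

**Definition 3.** A *transcript* consists of at most $B$ *stages*. Stage $a$ contains $M$ *challenges* from $\mathbb F$. For every *level* $i\in\{0,\dots,n\}$ it also contains a curve $\gamma_{a,i}$, given by $n$ univariate polynomials of degree at most $d$, and a univariate polynomial $g_{a,i}$ of degree at most $nd$. The transcript is *valid* if every stage $a$ satisfies two conditions.

**(V1)** $g_{a,0}=1$ and $g_{a,n}=f_n\circ\gamma_{a,n}$.

**(V2)** Let $a'<a$, $i<n$, and $l\le M$. Let $c$ be the $l$th challenge of stage $a$, and put $x=\gamma_{a',i}(c)$ and $v^e=v^e_{a',l}$. Then $\gamma_{a,i+1}(v^e)=x^{i,e}$ for $e=0,1$, and
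$$g_{a',i}(c)=\omega_i\bigl(x_{j_i},g_{a,i+1}(v^0),g_{a,i+1}(v^1)\bigr).$$

Thus every challenge tests the polynomials of all earlier stages. A forged challenge adds obligations and cancels none.

We call $g_{a,i}$ *false* if it differs from $f_i\circ\gamma_{a,i}$. The *depth* of a transcript is the largest level at which it has a false polynomial. An element of $\mathbb F$ is *lucky* for a transcript if it is a root of $g_{a,i}-f_i\circ\gamma_{a,i}$ for some false $g_{a,i}$.

**Lemma 7.**

1. *Let $\psi$ be true. A valid transcript with fewer than $B$ stages and no false polynomial can be extended by a stage with any prescribed challenges, so that it remains valid and has no false polynomial.*
2. *Let $\psi$ be false. Every nonempty valid transcript has depth in $\{0,\dots,n-1\}$. If $1\le a'<a$ and some challenge of stage $a$ is not lucky for the first $a'$ stages, then the first $a$ stages have greater depth than the first $a'$ stages.*

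*Proof.* Condition (V2) prescribes at most $d$ points on each new curve. Interpolate them and put $g_{a,i}=f_i\circ\gamma_{a,i}$. Equation (2) then gives (1).

If $\psi$ is false, then (V1) makes the polynomials of level 0 false and those of level $n$ not false. Among the first $a'$ stages, take a false polynomial of the largest level $i$. Its value at the given challenge is wrong. By (V2) and (2), one of $g_{a,i+1}(v^0)$ and $g_{a,i+1}(v^1)$ is wrong as well. □

### 4.2. Storing Transcripts in the Memory

We run this proof system on several scales at once. A *block of rank 0* is a single cell, called a *slot*. A *block of rank $j\ge1$* is a sequence
$$I_1R_1I_2R_2\cdots I_BR_B,$$
where each $I_a$ is a block of rank $j-1$ and each $R_a$ is a group of cells called a *record*. The block has its own transcript, with $M=B^{j-1}$. The slots in $I_a$ supply the challenges of stage $a$.

The record $R_a$ has three parts.

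- The first is a transcript with $a$ stages, written as a vector of $\ell$ field elements.
- The second is its Reed–Solomon codeword. It lists the values, at $2\ell$ fixed points, of the polynomial whose coefficients are that vector.
- The third lists the gate values of an arithmetic circuit. The circuit checks that the codeword is right, that the transcript is valid, that its challenges are the entries of the slots in $I_1,\dots,I_a$, and that it extends the transcript in $R_{a-1}$ if $a>1$.

A record is *correct* if its gate values are right and all checks succeed. This is a conjunction of equations, each involving at most three cells and at least one cell of the record.

To bound the length of a record we use fast multipoint evaluation [22, Chapters 8 and 10]. A polynomial with $t$ coefficients can be evaluated at $t$ points by an efficiently constructible arithmetic circuit of size $O(t\log^3t)$. Both the coefficients and the points are inputs, and the size bound does not depend on the field.

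We have $\ell=O(n^2B^2M)$. For (V2), we evaluate $O(n^2B)$ polynomials of degree at most $d$, and $O(nB)$ of degree at most $nd$, at $O(d)$ points each. We then test $O(n^2B^2M)$ equations. For (V1), we compare $g_{a,n}$ with $f_n\circ\gamma_{a,n}$ at $nd+1$ points in each stage. Hence a record needs
$$O\bigl(n^2B^2M\log^3(nBM)\bigr) \tag{3}$$
cells. We pad records so that their length does not depend on $\mathbb F$. Any prime field with more elements than the block has cells is large enough.

A false polynomial occupies $nd+1$ cells and accounts for at most $nd$ lucky elements. So the number of elements that are lucky for some record is at most the total number of cells.

### 4.3. The Lower Bound

**Theorem 8.** *For every fixed $\epsilon\in(0,1)$ there is a polynomial-time map from closed quantified 3-CNF formulas $\psi$ to instances $(\mathcal C,c^*,\mu,F)$ such that $E^+_\mu\le F$ if $\psi$ is true, and $E^+_\mu>\mu^{1-\epsilon}F$ if $\psi$ is false. Thus, with $\mu$ in the input, approximating $E^+_\mu$ within a factor of $\mu^{1-\epsilon}$ is PSPACE-hard.*

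*Proof.* Fix $k\ge3$ with $(k-1)/(k+3)>1-\epsilon$, and put $B=(4n+4)^k$. Let $\mu$ be the number of cells in a block of rank $k$. This block has $B^k$ slots. For each of the $k$ values of $M$ it has $B^k/M$ records, each of length $O(B^3M)$ by (3). So $\mu=O(B^{k+3})$. After padding $\psi$ we may assume that
$$\mu^{1-\epsilon}\le B^{k-1}/100. \tag{4}$$

Choose a prime $p\in[\mu^4,2\mu^4]$ and let $\mathbb F=\mathbb F_p$. Cell $i$ consists of the pairs $(i,v)$ with *entry* $v\in\mathbb F\cup\{\bot\}$, where $\bot$ means blank. A configuration is legal if its nonblank cells form a prefix and every record is either entirely blank or entirely nonblank and correct. For each $c\in\mathbb F$ there is one light set
$$h_c=Y\setminus\{(i,c): i\text{ is a slot}\}.$$
Apply Lemma 2 with $W=\mu p$, and put $F=3\mu p/B^k$. Every legal $S$ satisfies $p-\mu\le|\mathcal C(S)|\le p+1$.

Let $\psi$ be true. The teacher alternates between two passes over the cells $1,\dots,\mu$. The first writes blanks. The second fills the records according to Lemma 7(1). At a slot it writes $c$ if the hypothesis is $h_c$, and it writes 0 if the hypothesis is not light. The content is then legal, and in both cases the hypothesis is refuted. So every $2\mu$ rounds contain $B^k$ hits, each succeeding with probability at least $1/(p+1)$. Hence
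$$E^+_\mu\le2\mu\Bigl(\frac{p+1}{B^k}+1\Bigr)\le F .$$

Let $\psi$ be false. Consider any teacher and any *period* of $\mu$ consecutive rounds, conditioned on the preceding history. Let $U_1,\dots,U_m$ be the contents at the hits of this period. For $i<m$, let $h_{c_i}$ be the hypothesis drawn at the $i$th hit.

Examples presented during the period stay in the memory until its end. The hypothesis $h_{c_i}$ is refuted no later than the next hit, by an example that belongs to $U_{i+1}$. So $c_i$ is in no slot of $U_i$ but is in some slot of $U_{i+1}$. Choose such a slot and call it $\lambda_i$.

The teacher may write the cells in any order. The codewords limit what it gains from this. By the *value* of a record we mean its transcript, or $\bot$ if it is blank.

*Claim 1. Along $U_1,\dots,U_m$, every cell changes its entry at most once, and every record changes its value at most once.*

*Proof.* A changed entry was presented during the period, so it stays. Two different values of a record differ in more than $\ell$ of the $2\ell$ codeword cells. Two changes of value would therefore change some cell twice. □ (Claim 1)

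In particular, the slots $\lambda_i$ are distinct.

*Claim 2. Suppose that no $c_i$ is lucky for a record of $U_i$. Then, in every block $I=I_1R_1\cdots I_BR_B$, at most $4n+4$ of the blocks $I_a$ contain a slot $\lambda_i$.*

*Proof.* Let $\pi_i$ be the transcript in the last nonblank record among $R_1,\dots,R_B$ in $U_i$. It is empty if all are blank. Let $a_i$ be its number of stages. Call $i$ *active* if $\lambda_i\in I$, and then define $b_i$ by $\lambda_i\in I_{b_i}$. Call $i<m$ a *retraction* if $\pi_i$ is not a prefix of $\pi_{i+1}$. In a retraction, $a_i\ge1$ and $R_{a_i}$ changes its value.

Let $i_0$ be the first active index and $a=a_{i_0+1}$. If $a\ge1$, then $R_a$ is never blank from $U_{i_0+1}$ on. Indeed, if $a\ge b_{i_0}$, then $R_a$ has just acquired the challenge $c_{i_0}$ and cannot change again. If $a<b_{i_0}$, then $R_a$ precedes the slot $\lambda_{i_0}$, which stays nonblank.

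The records after $R_a$ are blank in $U_{i_0+1}$, so they cannot change once they are filled. A retraction after $i_0$ must therefore change $R_a$, and there is at most one. Apart from it, the indices after $i_0$ form at most two intervals without retractions. It suffices to show that $b_i$ takes at most $2n+1$ values on each such interval $J$.

The transcripts $\pi_i$ and $\pi_{i+1}$ with $i\in J$ are all prefixes of the last of them, which we call $\pi$. For active $i\in J$ we have
$$a_i<b_i\le a_{i+1}+1. \tag{5}$$
The first inequality holds because $\pi_{i+1}$ extends $\pi_i$ and $c_i$ is not a challenge of $\pi_i$. The second holds because the nonblank cells form a prefix.

By (5), the $b_i$ are nondecreasing on $J$. Let $e_1<\dots<e_q$ be their values. Then $\pi$ has at least $e_q-1$ stages. Let $D(e)$ be the depth of its first $e$ stages.

Suppose that $l+2<q$ and $b_i=e_{l+2}$. Applying (5) to an earlier index with value $e_{l+1}$ gives $a_i\ge e_{l+1}-1\ge e_l$. So the first $e_l$ stages of $\pi$ form a record of $U_i$, and $c_i$ is not lucky for them. Since $\lambda_i$ does not change again, $c_i$ is a challenge of stage $e_{l+2}$ of $\pi$. Lemma 7(2) yields $D(e_{l+2})>D(e_l)$. If $q\ge2n+2$, we would obtain
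$$0\le D(e_1)<D(e_3)<\dots<D(e_{2n+1})\le n-1,$$
which is impossible. □ (Claim 2)

Applying Claim 2 to all $k$ ranks shows that $m-1\le(4n+4)^k=B$, unless some draw is lucky. A draw at a hit is lucky with probability at most $\mu/(p-\mu)$, and always $m\le\mu$. Thus
$$\mathbb E[m]\le B+1+\frac{\mu^3}{p-\mu}\le B+2 .$$
The probability that teaching ends during the period is therefore at most
$$\frac{B+2}{p-\mu}+\frac\mu W\le\frac{2B}p. \tag{6}$$
This holds after every history. Using (4), we conclude that
$$E^+_\mu\ \ge\ \mu\Bigl(\frac p{2B}-1\Bigr)\ \ge\ \frac{\mu p}{3B}\ =\ \frac{B^{k-1}}9\,F\ >\ \mu^{1-\epsilon}F. \qquad\square$$

Balbach and Zeugmann [3] point out that the table of a teacher has exponential size. The next result indicates that, for finite memory, even far from optimal teachers cannot always be described compactly.

**Corollary 9.** *Fix $\epsilon\in(0,1)$. Suppose that for all $\mathcal C$, $c^*$, and finite $\mu$, some teacher with expected time at most $\mu^{1-\epsilon}E^+_\mu$ is computed from the learner's state by a Boolean circuit of size polynomial in $\mu|\mathcal C||X|$. Then $\mathrm{PSPACE}=\mathrm{MA}$.*

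*Proof.* For the instance of Theorem 8, Merlin sends a circuit, and Arthur simulates it for $\mu\lfloor p/(8B)\rfloor$ rounds. If $\psi$ is true, a suitable circuit has expected time at most $3\mu p/(100B)$ by (4). By Markov's inequality it succeeds with probability at least $3/4$. If $\psi$ is false, every circuit succeeds with probability at most $1/4$ by (6). Sampling with fair coins changes these probabilities negligibly. □

## 5. Learners with Infinite Memory

With infinite memory, Lemma 2 is of no use, since the teacher can keep adding examples. Instead we reward the teacher slightly for writing the cells in order and for refuting in every round. An incorrect record will leave wrong concepts unrefuted at the end.

**Theorem 10.** *`TEACHING-TIME`$_\infty$ is PSPACE-complete under polynomial-time many-one reductions.*

*Proof.* Membership follows from Proposition 1. Given $\psi$, take one block of rank 1 with $B=n+1$. Let $m$ be its number of cells. Choose a prime $p\in[16m^2,32m^2]$, and append unconstrained cells $m+1,\dots,p$. All entries come from $\mathbb F_p$. Let $\mathcal P$ be the set of patterns that violate the correctness of a record. Put
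$$\Phi=(p+1)|\mathcal P|,\qquad w=9p^4(p+\Phi),\qquad G=8p^3w .$$

The target is the whole domain, and there are three kinds of wrong concepts:

- $G$ *challenge concepts* for each $c\in\mathbb F_p$;
- $(p+1-i)w$ *clock concepts* for each cell $i$;
- $p+1$ *pattern concepts* for each $P\in\mathcal P$.

We specify them by their refuting instances. Each wrong concept has a private instance that refutes only that concept. All other instances are *regular*. A regular instance $(i,v,c,e)$ names a cell $i$, an entry $v$, a *tag* $c\in\mathbb F_p$, and a clock or pattern concept $e$. We require $v=c$ if $i$ is a slot. The instance refutes exactly:

- the challenge concepts of $c$ and the clock concepts of $i$;
- the concepts of every pattern that prescribes an entry other than $v$ for cell $i$;
- the concept $e$.

At most $p^2w$ concepts, the target included, are not challenge concepts.

For $1\le t<p$ define
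$$L_t=1+(p-t)G+\sum_{i=t+1}^p(p+1-i)w-t,\qquad\theta_t=\prod_{i=1}^t\Bigl(1-\frac1{L_i}\Bigr),$$
and let $\theta_0=1$. Then $G\le L_t\le pG-w$ and $\theta_{p-1}\ge1/2$. Apart from pattern concepts, an example refutes at most one group of challenge concepts, one group of clock concepts, and one further concept. So at least $L_t$ concepts survive any $t$ examples. We set
$$F=\sum_{t=0}^{p-1}\theta_t+\eta,\qquad\text{where }\eta=\frac{p^2(p+\Phi)}{G^2}.$$

Let $\psi$ be true. In round $t\le p$ the teacher presents a regular instance of cell $t$ with an unused tag. If the hypothesis is a challenge concept of $c$, then $c$ is unused, and the teacher takes it as the tag. If the hypothesis is a clock or pattern concept, the teacher takes it as $e$. The records are filled according to Lemma 7(1).

Every round then refutes the hypothesis. At most $L_t+p+\Phi$ concepts survive $t<p$ rounds, and only the target survives $p$ rounds. Hence $\Pr[\tau>t]\le\theta_t+p(p+\Phi)/G^2$ for $t<p$, and $E^+_\infty\le F$.

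Let $\psi$ be false, and consider any teacher. Let $q_t$ be the success probability of round $t$ given the history and the example. For $t<p$ we have $q_t\le1/L_t$ and
$$\Pr[\tau>t]=\Bigl(1-\frac1{L_t}\Bigr)\Pr[\tau>t-1]+\mathbb E\Bigl[\mathbf 1_{\tau\ge t}\Bigl(\frac1{L_t}-q_t\Bigr)\Bigr]. \tag{7}$$
In particular, $\Pr[\tau>t]\ge\theta_t$. Call a round $t<p$ a *fault* if its example does not refute the hypothesis or is not a regular instance of cell $t$. At the first fault, either $q_t=0$ or at least $L_t+w$ concepts survive. In both cases $1/L_t-q_t\ge w/(pG)^2$.

*Case 1.* A fault occurs with probability at least $1/4$.

Unrolling (7) and using $\theta_{p-1}\ge1/2$ gives
$$\Pr[\tau>p-1]\ \ge\ \theta_{p-1}+\frac w{8p^2G^2}\ >\ \theta_{p-1}+\eta .$$
Hence $\mathbb E[\tau]>F$.

*Case 2.* A fault occurs with probability less than $1/4$.

The probability that some draw before round $p$ is not a challenge concept is at most $p\cdot p^2w/G=1/8$.

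Next, consider the draw in a round that completes a record, with no fault so far. At least $p-m$ tags are unused, each with $G$ consistent concepts, and at most $m$ elements are lucky for the record. So the probability that any such draw yields a challenge concept of a lucky element is at most $m^2/(p-m)\le1/8$.

Thus, with probability at least $1/2$, there is no fault and neither of these events occurs. Then $\tau\ge p$. Moreover, every slot after the first holds the element drawn just before it, which is not lucky for the preceding record. If all $n+1$ records were correct, Lemma 7(2) would give $n+1$ different depths in $\{0,\dots,n-1\}$. So the first $m$ cells include a forbidden pattern.

At least two concepts of this pattern survive the first $p-1$ rounds. If the $p$th example is a regular instance of cell $p$, one of them survives it too. Otherwise at least $w-p$ clock concepts of cell $p$ survive. Either way, round $p$ succeeds with probability at most $1/2$. Hence $\Pr[\tau>p]\ge1/4>\eta$, and again $\mathbb E[\tau]>F$.

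Since the optimum is attained, $E^+_\infty>F$. □

## 6. Conclusions and Future Work

We have classified the problem of computing optimal teaching times with feedback for explicitly given classes. It is PSPACE-complete for infinite memory and EXPTIME-complete when a finite memory size is part of the input. In the latter setting, the factor-two estimate by the teaching dimension has no counterpart unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. Under the same assumption, the factor $\mu+1$ given by $s_\mu$ has the best exponent achievable in polynomial time with an NP oracle.

Several questions remain. We have not optimized the constant $\delta$ in Theorem 5. The gap in the proof of Theorem 10 is only inverse polynomial, and we do not know whether approximating $E^+_\infty$ within some constant factor between 1 and 2 is PSPACE-hard. Finally, our classes are built for the reductions. It would be useful to find structural conditions on a class under which optimal teachers can be computed efficiently for every memory size.

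## References

[1] S. A. Goldman, M. J. Kearns, On the complexity of teaching, J. Comput. Syst. Sci. 50 (1) (1995) 20–31.

[2] A. Shinohara, S. Miyano, Teachability in computational learning, New Generation Computing 8 (4) (1991) 337–348.

[3] F. J. Balbach, T. Zeugmann, Teaching randomized learners with feedback, Inform. Comput. 209 (3) (2011) 296–319.

[4] F. J. Balbach, T. Zeugmann, Teaching memoryless randomized learners without feedback, in: ALT 2006, Vol. 4264 of Lecture Notes in Artificial Intelligence, Springer, 2006, pp. 93–108.

[5] T. J. Walsh, S. Goschin, Dynamic teaching in sequential decision making environments, arXiv:1210.4918, 2012.

[6] X. Zhang, S. K. Bharti, Y. Ma, A. Singla, X. Zhu, The sample complexity of teaching-by-reinforcement on Q-learning, arXiv:2006.09324, 2020.

[7] P. Manurangsi, A note on hardness of computing recursive teaching dimension, arXiv:2307.09792, 2023.

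[8] J. A. Telle, B. Håvardstun, J. Hernández-Orallo, Teaching and learning under deductive errors, arXiv:2605.13384, 2026.

[9] M. L. Littman, Probabilistic propositional planning: Representations and complexity, in: Proc. AAAI 1997, pp. 748–754.

[10] A. Condon, J. Feigenbaum, C. Lund, P. Shor, Random debaters and the hardness of approximating stochastic functions, SIAM J. Comput. 26 (2) (1997) 369–400.

[11] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc, Online stochastic max-weight bipartite matching: Beyond prophet inequalities, arXiv:2102.10261, 2021.

[12] A. Adachi, S. Iwata, T. Kasai, Some combinatorial game problems require $\Omega(n^k)$ time, J. ACM 31 (2) (1984) 361–376.

[13] C. Berkholz, Lower bounds for existential pebble games and $k$-consistency tests, Logical Methods in Computer Science 9 (4) (2013).

[14] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer, Alternation, J. ACM 28 (1) (1981) 114–133.

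[15] A. Shamir, IP = PSPACE, J. ACM 39 (4) (1992) 869–877.

[16] A. Shen, IP = PSPACE: Simplified proof, J. ACM 39 (4) (1992) 878–880.

[17] C. Lund, L. Fortnow, H. Karloff, N. Nisan, Algebraic methods for interactive proof systems, J. ACM 39 (4) (1992) 859–868.

[18] A. Bishop, Y. Dodis, Interactive coding for interactive proofs, in: Theory of Cryptography, TCC 2016-A, Springer, 2016.

[19] D. P. Bertsekas, J. N. Tsitsiklis, An analysis of stochastic shortest path problems, Math. Oper. Res. 16 (3) (1991) 580–595.

[20] M. L. Puterman, Markov Decision Processes: Discrete Stochastic Dynamic Programming, John Wiley & Sons, 1994.

[21] F. C. Hennie, R. E. Stearns, Two-tape simulation of multitape Turing machines, J. ACM 13 (4) (1966) 533–546.

[22] J. von zur Gathen, J. Gerhard, Modern Computer Algebra, 3rd Edition, Cambridge University Press, 2013.
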